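# A STRETCHED-EXPONENTIAL LOWER BOUND ON THE STOPPING TIME OF FASTICA WITH FEW OUTPUTS AND MANY GAUSSIAN SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fixed point ICA with symmetric orthogonalization is monotonic when the contrast is convex. The FastICA update need not have this property, and we show how much its loss can cost. Suppose that $m$ sources are Gaussian, that the others have been removed, and that FastICA is asked for $k\le N=\lfloor m^{1/200}\rfloor$ further outputs from a random start. Let $m$ be large, and let the sample size be sufficiently large in terms of $m$. For the tanh and Gauss nonlinearities we prove that, with high probability, the first $e^N$ iterates are pairwise almost orthogonal, so the usual stopping test is not met during that time. The algorithm uses exact arithmetic and the same sample at every step. For kurtosis we prove the same bound when very small random errors are added to the updates. The proof extends Gaussian conditioning from polynomial to stretched-exponential times.

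**Index Terms:** Independent Component Analysis, FastICA, Symmetric Orthogonalization, Gaussian Sources, Stopping Time

## 1. INTRODUCTION

The convergence theory of FastICA [1] mostly rests on one of two assumptions. The first is convexity. Regalia and Kofidis [2] proved that a convex contrast increases monotonically under the one-unit fixed point update. Erdogan [3] extended this to symmetric orthogonalization, assuming a gradient of full rank. The second assumption is that the sources are non-Gaussian and the expectations are exact. Local convergence is then well understood [4]. For equal positive kurtoses, every local maximum of the kurtosis contrast separates the sources (Boumal, and independently Jin; see [5]).

Neither assumption holds when the algorithm is asked for more components than there are non-Gaussian sources. On the Gaussian subspace the exact update vanishes, which is the rank deficient case left aside in [3]. The orthogonalization then magnifies the sampling error, however large the sample. Gaussian sources cannot be identified, but this does not tell us whether the algorithm stops, because the sample contrast still has maxima.

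A small example of oscillation without convexity is given in [6]. Work in high dimension has concentrated on the sample size needed to find a source [7, 8]. The closest analysis is that of Wu and Zhou [9], who follow power iteration on a spiked Gaussian tensor using the conditioning method of [10, 11]. They point out that this method reaches only polynomially many steps. Each step reveals part of the tensor, and eventually no randomness is left.

In this article we prove that FastICA on a large Gaussian subspace, with a comparatively small number of outputs, keeps making steps of almost $90^\circ$ for a stretched-exponential time. The main tool is a restart argument for a slightly perturbed iteration. Call a state good if independent runs from it separate and forget their past. We show that, simultaneously for all good states, the state reached a little later is very likely to be good. The conditioning is therefore only ever applied to short runs. Using many independent instances to pay for a union bound over stored information is an idea from lower bounds for algorithms with advice (see, e.g., [12]).

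The result is asymptotic, and we have not optimized the exponent or bounded the required sample size. It does not cover square symmetric orthogonalization ($k=m$), or kurtosis in exact arithmetic.

## 2. ICA SETUP

The source vector $s=(s',s'')$ has independent entries with zero mean, unit variance and finite moments of all orders. The part $s''\in\mathbb R^m$ is Gaussian, and $s'$ may be empty. There are $\Omega$ independent samples, and $\hat{\mathbb E}$ denotes the sample average. The algorithm acts on

$$x=QAs\in\mathbb R^m,\qquad \hat{\mathbb E}[xx^\top]=I,\qquad A=[\,0\;\;I\,]+O_P(\Omega^{-1/2}),\tag{1}$$

where $Q$ is orthogonal and both $Q$ and $A$ may depend on the sample. This describes prewhitened mixtures of Gaussian sources. It also describes general prewhitened mixtures after $\sqrt\Omega$-consistent estimates of the non-Gaussian directions have been projected out.

A *frame* is a $k\times m$ matrix with orthonormal rows. Vector fields act on frames row by row. FastICA with symmetric orthogonalization is

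$$\Theta_{t+1}=\mathcal M_O(\hat V(\Theta_t)),\qquad \mathcal M_O(Y)=(YY^\top)^{-1/2}Y,\tag{2}$$

$$\hat V(w)=\hat{\mathbb E}[x\,g(w^\top x)]-\hat{\mathbb E}[g'(w^\top x)]\,w.\tag{3}$$

We assume the following.

- The frame $\Theta_0$ is uniformly distributed and independent of the sample.
- The nonlinearity $g$ is odd, smooth and not linear, and all its derivatives have polynomial growth. The standard choices are $\tanh z$, $ze^{-z^2/2}$ (Gauss) and $z^3$ (kurtosis).

The usual stopping test asks that the diagonal entries of $\Theta_{t+1}\Theta_t^\top$ have magnitude close to one. The case $k=1$ is one stage of deflation. It also describes the first row of the parallel algorithm with Gram–Schmidt orthogonalization, for any number of outputs.

The norm $\|\cdot\|$ is the operator norm for matrices and the Euclidean norm for vectors and tensors. The letters $c,C$ denote positive absolute constants.

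## 3. TRANSIENT BEHAVIOR OF FASTICA ON THE GAUSSIAN SUBSPACE

Throughout, $m$ is sufficiently large, $N=\lfloor m^{1/200}\rfloor$ and $1\le k\le N$. Let $\mathcal A_T$ be the event that $\Theta_0,\dots,\Theta_T$ are defined and

$$\max_{i,j}\,|(\Theta_t\Theta_{t'}^\top)_{ij}|<N^{-4}\qquad\text{for all }0\le t<t'\le T.$$

**Theorem 1.** *In the setting of Section 2, the following hold.*

*(a) For the tanh and Gauss nonlinearities and $T=\lfloor e^N\rfloor$,*

$$\liminf_{\Omega\to\infty}\mathbb P(\mathcal A_T)\ge1-e^{-N}.$$

*(b) For any $g$ that is not a polynomial and any fixed positive integer $a$,*

$$\lim_{m\to\infty}\liminf_{\Omega\to\infty}\mathbb P(\mathcal A_{m^a})=1.$$

*(c) For $g(z)=z^3$, the bound in (a) holds if independent $\mathcal N(0,\lambda^2/\Omega)$ errors are added to the entries of $\hat V(\Theta_t)$ at each step, where $e^{-N/2}\le\lambda\le1/10$.*

We first identify the large-sample limit of (3). We then study a perturbed iteration, over short and then long times. Finally we show that the high-degree part of $g$ supplies the perturbation.

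### 3.1. The Large-Sample Limit

Write $g=\sum_r b_rH_r$ in orthonormal Hermite polynomials, and put

$$\sigma^2=\sum_{r\ge3}b_r^2,\qquad a_r=b_r^2/\sigma^2,\qquad \psi(q)=\sum_{r\ge3}a_rq^r.$$

The $a_r$ decay faster than any power of $r$. Let the $G_r$ be independent standard Gaussian vectors in the spaces of symmetric tensors of order $r+1$ over $\mathbb R^m$. Define

$$V(x)=m^{-1/2}\sum_{r\ge3}\sqrt{(r+1)a_r}\;G_r(x,\dots,x,\cdot\,),\qquad\|x\|\le1.\tag{4}$$

With $q=\langle x,x'\rangle$, its covariance is

$$\mathbb E[V(x)V(x')^\top]=m^{-1}\big(\psi(q)I+\psi'(q)\,x'x^\top\big).\tag{5}$$

Take a $1/(2r+2)$-net of the sphere in each argument of $G_r$. A union bound shows that the norm of $G_r$ as a multilinear form exceeds $Cr\sqrt m$ with probability at most $e^{-rm}$. In particular, (4) converges almost surely in $C^1$.

The algorithm commutes with rotations of the data, and $\Theta_0$ is uniform. We may therefore take $Q=I$.

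**Lemma 1.** *As $\Omega\to\infty$, $\sqrt\Omega\,\hat V$ converges in law to $\sigma\sqrt m\,V$ in the space of continuous fields on the sphere.*

Proof: Put $\Psi(\theta,s)=s\,g(\theta^\top s)-\theta\,g'(\theta^\top s)$. With $\theta=A^\top w$,

$$\hat V(w)=A\,\hat{\mathbb E}\Psi(\theta,s)+(AA^\top-I)w\;\hat{\mathbb E}g'(\theta^\top s).$$

The Gaussian coordinates of $\mathbb E\Psi$ vanish by integration by parts. By Taylor expansion, its other coordinates are of second order in the non-Gaussian coordinates of $\theta$, so they are $O_P(1/\Omega)$. Also, $AA^\top-I=A(I-\hat{\mathbb E}ss^\top)A^\top$, and $\hat{\mathbb E}g'(\theta^\top s)\to b_1$ uniformly in probability.

For bounded $\theta$, the function $\Psi$ is Lipschitz in $\theta$ with a square integrable constant. The functional central limit theorem therefore applies [13, Example 19.7]. Uniformly in $w$,

$$\sqrt\Omega\,\hat V(w)=\sqrt\Omega\,\hat{\mathbb E}\big[s''\tilde g(w^\top s'')-w\,\tilde g'(w^\top s'')\big]+o_P(1),$$

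where $\tilde g(z)=g(z)-b_1z$. Gaussian integration by parts shows that the expression in brackets has covariance $\sigma^2(\psi(q)I+\psi'(q)w'w^\top)$. □

This limit isolates the role of convexity. We have $V=\nabla f$ for a function $f$ with $f(0)=0$. If $\Lambda=\sup\|DV\|$, then $|f|\le\Lambda/2$, and $f(x)+\Lambda\|x\|^2$ is strongly convex. By the argument of [3, Theorem 4], each shifted update $\mathcal M_O(V(\Theta)+2\Lambda\Theta)$ raises the sum of $f$ over the rows by at least $\frac\Lambda2\|\Theta_{t+1}-\Theta_t\|_F^2$. The squared steps of the shifted algorithm thus sum to at most $2k$ over all time. On $\mathcal A_T$, each single FastICA step has squared length close to $2k$.

### 3.2. A Perturbed Iteration over a Short Time

In Sections 3.2 and 3.3, $V$ is any field of the form (4) with $a_r\ge0$ and

$$a_r=0\ \ (r>N),\qquad \sum_r a_r=1-\eta^2,\qquad e^{-N}\le\eta\le1/10.$$

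We consider the iteration

$$\Theta_{t+1}=\mathcal M_O(V(\Theta_t)+\xi_t).\tag{6}$$

The noise added to a row $w$ is drawn afresh from $\mathcal N(0,(\eta^2I+\eta'^2ww^\top)/m)$, where $0\le\eta'\le1$. Given $V$, this is a Markov chain. By the bound on the $G_r$, with probability at least $1-e^{-m}$,

$$\|DV(x)\|\le N^4\|x\|^2\qquad(\|x\|\le1).\tag{7}$$

Fix the parameters

$$\epsilon=N^{-10},\qquad\epsilon_1=N^{-12},\qquad K=N^{30},\qquad L=10N.$$

A *bundle* with root $X$ consists of $K$ runs $\Theta^{(j)}_t$, $0\le t\le2L$, of (6). All start at $X$ and use the same $V$, with independent noise. Let $P_t$ project onto the span of all rows of the bundle at times before $t$. The bundle is *regular* if

$$\|\Theta_t^{(j)}P_t\|\le\epsilon/2\quad(1\le t\le2L),\qquad \|\Theta_t^{(i)}\Theta_t^{(j)\top}\|\le\epsilon/2\quad(i\ne j,\ L\le t\le2L).\tag{8}$$

We reveal $G=(G_r)$ gradually. For a subspace $U$, let $G_U$ be the projection of $G$ onto the symmetric tensors with at most one factor in $U^\perp$. It determines $V$ on $U$. If $P$ projects onto $U$, the field obtained by putting $G_U$ in place of $G$ is

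$$\bar V(u+v)=V(u)+P\,DV(u)v\qquad(u\in U,\ v\perp U).\tag{9}$$

An *exploration* starts from $U=\{0\}$ and processes frames in generations. It adds the rows of the current generation to $U$, and then reveals $G_U$ and the noise for those rows. The next generation is a function of what has been revealed. Orthogonal components of a standard Gaussian vector are independent. By induction, $G-G_U$ is therefore conditionally standard Gaussian on the remaining subspace at every stage.

For two subspaces, write $\cos(\mathcal B,\mathcal C)$ for the norm of the product of their orthogonal projections. The next lemma remains effective when two tensors nearly cancel.

**Lemma 2.** *Suppose that each of $\mathcal B,\mathcal B'$ has cosine at most $\theta$ with each of $\mathcal C,\mathcal C'$. If $r\ge3$, $\tau\in\mathcal B^{\otimes r}+\mathcal B'^{\otimes r}$ and $\tau'\in\mathcal C^{\otimes r}+\mathcal C'^{\otimes r}$, then*

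$$|\langle\tau,\tau'\rangle|\le3\theta\|\tau\|\|\tau'\|.$$

Proof: Let $\Pi$ project onto $\mathcal B$. Split $\tau$ into three orthogonal pieces by applying

$$(I-\Pi)\otimes I\otimes I,\qquad \Pi\otimes(I-\Pi)\otimes I,\qquad\Pi\otimes\Pi\otimes I$$

to its first three factors. The first two operators annihilate $\mathcal B^{\otimes r}$. Hence, in every piece, two of the first three factors are each confined to $\mathcal B$ or to $\mathcal B'$. Split $\tau'$ in the same way. Any piece of $\tau$ and any piece of $\tau'$ have a confined factor in a common position. Their inner product is thus at most $\theta$ times the product of their norms. Summing and using Cauchy–Schwarz gives the bound. □

**Lemma 3.** *Suppose that an exploration with $\dim U\le N^{62}$ has produced frames $X_1,\dots,X_J$ with $\|X_iP\|\le\epsilon$, and $\|X_iX_j^\top\|\le\epsilon$ for $i\ne j$. Grow a bundle from each of them. The conditional probability that (7) holds and no bundle is regular is at most*

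$$\exp(-N^{170})\ \text{ if }J=1,\qquad\qquad\exp(-mN^{5/2})\ \text{ if }J=K.$$

Proof: Grow all the bundles together, one generation at a time. Both $\dim U$ and the number of rows in a generation stay below $n=N^{63}$.

*Step 1: decomposition of an update.* Let $w_i$ run over the rows of the current generation. Let $U$ and $U'$ be the spans before and after these rows are added, with projections $P$ and $P'$. Put

$$v_i=(I-P)w_i,\qquad y_i=V(w_i)+\xi_i,\qquad\Phi(x)=\bigoplus_r\sqrt{a_r}\,x^{\otimes r}.$$

With one extra orthonormal vector $e_i$ for each row, set

$$\phi_i=\Phi(v_i)\oplus\eta e_i,\qquad\chi_i=\Phi(w_i)\oplus e_i.$$

Each of these two families is linearly independent. Define linear maps $\Gamma,\Xi$ on their spans, and vectors $h_i$, by

$$\Gamma\phi_i=(I-P')(V(v_i)+\xi_i),\qquad \Xi\chi_i=P'(y_i-\bar V(w_i)),\qquad h_i=(I-P')(V(w_i)-V(v_i)).$$

Then

$$y_i=\Gamma\phi_i+h_i+\Xi\chi_i+P'\bar V(w_i).\tag{10}$$

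Condition on the past. The map $\Xi$ is the restriction of

$$(\tau_r)_r\oplus\sum_i\alpha_ie_i\ \longmapsto\ P'\Big[m^{-1/2}\sum_r\sqrt{r+1}\,(G-G_U)_r(\tau_r,\cdot\,)+\sum_i\alpha_i\xi_i\Big].$$

It is therefore a centered Gaussian matrix of size at most $n\times n$, whose covariance operator has norm at most $(N+1)/m$.

The map $\Gamma$ involves only the new noise and components of $G$ with no factor in $U$. The $h_i$ involve only components with at least one factor in $U$. So $\Gamma$ is independent of the $h_i$. By (5), it is a matrix into $U'^\perp$ with independent $\mathcal N(0,1/m)$ entries in orthonormal bases.

Let $\mathcal H$ be the span of $U'$ and the $h_i$. Write $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_0$ is an isometry into $\mathcal H^\perp$ closest to $\Gamma$ in Frobenius norm. If $\tilde\Gamma$ is the component of $\Gamma$ in $\mathcal H^\perp$, then

$$\mathbb E\|\Gamma_1\|_F\le\mathbb E\|\Gamma-\tilde\Gamma\|_F+\mathbb E\|\tilde\Gamma^\top\tilde\Gamma-I\|_F\le Cn/\sqrt m.$$

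Thus $\|\Gamma_1\|_F$ and $\|\Xi\|_F$ both have mean at most $N^{-36}$. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. Hence, for $M\ge\epsilon_1/2$,

$$\|\Gamma_1\|_F\le M\quad\text{and}\quad\|\Xi\|_F\le M\qquad\text{at all }2L\text{ steps},\tag{11}$$

except with probability at most $4L\exp(-cM^2m/N)$. Take $M=\epsilon_1/2$ if $J=1$, and $M=N^2$ if $J=K$. These choices give the stated probabilities. It remains to show that (7) and (11) force some bundle to be regular.

*Step 2: few bundles are spoiled.* Initially every bundle is *live*. A live bundle is *spoiled* at a step, and ceases to be live, if either of the following occurs:

- One of its rows has $\|\Gamma_1\phi_i\|>\epsilon_1$ or $\|\Xi\chi_i\|>\epsilon_1$.
- Some unit vector $\tau$ in the span of the $\phi_i$ of two of its frames has $\|\Gamma_1\tau\|>1/10$.

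Spoiled bundles are still grown, but we need no estimates for them. Our induction hypothesis is that current frames of live bundles satisfy

$$\|\Theta P\|\le\epsilon,\qquad\|\Theta\Theta'^\top\|\le\epsilon\ \text{ if }\Theta,\Theta'\text{ belong to different bundles.}\tag{12}$$

If $J=1$, (11) prevents spoiling. If $J=K$, choose one offending vector from each newly spoiled bundle. We use the fact that $\sum_j\|Bz_j\|^2$ is at most $\|B\|_F^2$ times the norm of the Gram matrix of the $z_j$.

For the first test, vectors $\phi_i$ (or $\chi_i$) from different bundles have inner products of magnitude at most $2\epsilon^3$. Their Gram matrix has norm at most $2+2K\epsilon^3=4$. So at most $8M^2/\epsilon_1^2=8N^{28}$ bundles fail this test.

For the second test, the row spaces of $\Theta(I-P)$ and $\Theta'(I-P)$ have cosine at most $2\epsilon$ for different bundles. By Lemma 2, applied in each degree, the Gram matrix has norm at most $1+6K\epsilon$. So at most $700N^{24}$ bundles fail this test.

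Over $2L$ steps, at most $200N^{29}<K$ bundles are spoiled. Hence one stays live.

*Step 3: overlaps in live bundles.* Consider bundles that survive the step. By (7), (9) and (12),

$$\|\bar V(w_i)\|\le2N^4\epsilon^2\le\epsilon_1,\qquad\|h_i\|^2\le N^8\epsilon^2=\epsilon_1.$$

Thus $\|P'y_i\|\le2\epsilon_1$, and $y_i$ is within $3\epsilon_1$ of $\Gamma_0\phi_i+h_i$. The range of $\Gamma_0$ is orthogonal to every $h_j$, and $|\psi'|\le N$ on $[-1,1]$. Therefore

$$\langle y_i,y_j\rangle=\psi(\langle w_i,w_j\rangle)+\eta^2\mathbf 1_{i=j}+O(\epsilon_1).$$

In particular, the update matrix $Y$ of a frame $\Theta$ satisfies $\|YY^\top-I\|=O(\epsilon/N)$. The next frame is thus $\Theta_+=(I+O(\epsilon/N))Y$. Schur's inequality $\|B\odot B'\|\le\|B\|\|B'\|$ for entrywise products now gives, for frames of any two different runs,

$$\|\Theta_+P'\|\le\epsilon/2,\qquad\|\Theta_+\Theta_+'^\top\|\le\|\Theta\Theta'^\top\|^3+\epsilon/4.\tag{13}$$

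This preserves (12). It also proves the first condition in (8), since $U'$ contains all earlier rows of the bundle.

*Step 4: runs in one bundle separate.* Let $\Theta,\Theta'$ belong to two runs of a surviving bundle. Let $\mathcal B,\mathcal B'$ be the row spaces of $\Theta(I-P)$ and $\Theta'(I-P)$, and put

$$\gamma=1-\cos(\mathcal B,\mathcal B')=\min_{x\in\mathcal B,\ x'\in\mathcal B'}\frac{\|x+x'\|^2}{\|x\|^2+\|x'\|^2}.$$

At the next step, the vectors in this minimum have the form $x=(I-P')\sum\alpha_iy_i$ and $x'=(I-P')\sum\alpha'_iy'_i$. Normalize so that $\|\alpha\|^2+\|\alpha'\|^2=1$. Then $\|x\|^2+\|x'\|^2\le1.01$.

Set $\tau=\sum\alpha_i\phi_i+\sum\alpha_i'\phi_i'$. Projecting onto $\mathcal H^\perp$ and using the second test gives $\|x+x'\|\ge0.9\|\tau\|$. The vectors $\sum\alpha_i\Phi(v_i)$ and $\sum\alpha_i'\Phi(v_i')$ have squared norms summing to at least $0.98$. They lie in subspaces with cosine at most $(1-\gamma)^3$. Hence

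$$\|\tau\|^2\ge0.98\big(1-(1-\gamma)^3\big)+\eta^2,$$

and so

$$\gamma_+\ge\tfrac34\big(1-(1-\gamma)^3+\eta^2\big).\tag{14}$$

After one step, $\gamma\ge\frac34e^{-2N}$. It then grows by a factor of at least $21/16$ per step until it reaches $1/2$, and it stays at least $1/2$ afterwards. At time $8N$ we therefore have $\|\Theta\Theta'^\top\|\le1/2+\epsilon^2$. By (13), this norm is at most $\epsilon/2$ from time $L$ on. A bundle that stays live is thus regular. □

### 3.3. From Short Times to Long Times

For $J=K$, the probability in Lemma 3 is small enough for a union bound over a fine net of all frames. This lets us restart the analysis from a state that depends on $V$.

**Theorem 2.** *Run (6) from a frame independent of $V$. With probability at least $1-e^{-2N}$, every entry of $\Theta_t\Theta_{t'}^\top$ has magnitude at most $N^{-5}$ for all $0\le t<t'\le e^N$.*

Proof: Let $\mathcal X$ be an $e^{-8N}$-net of the frames in Frobenius norm, with $|\mathcal X|\le\exp(9mN^2)$. Write $[\Theta]$ for a nearest point of $\mathcal X$, chosen by a fixed rule. Put $\delta=\exp(-N^{40})$. Given $V$, call $X\in\mathcal X$ *good* if a bundle with root $X$ is regular with probability at least $1-\delta$.

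For each $X\in\mathcal X$, consider the following experiment. Make $K$ independent runs of length $L$ from $X$, round their endpoints to $\mathcal X$, and grow a bundle from each rounded endpoint. Let $\mathcal E_X$ be the event that the initial runs satisfy (8) up to time $L$ and that none of the $K$ bundles is regular.

When the initial runs satisfy (8), their rounded endpoints satisfy the hypotheses of Lemma 3. So $\mathcal E_X$ and (7) occur together with probability at most $\exp(-mN^{5/2})$. Apply Markov's inequality, a union bound over $\mathcal X$, and the case $J=1$ of Lemma 3. With probability at least $1-\delta$, we find that (7) holds, $[\Theta_0]$ is good, and

$$\mathbb P(\mathcal E_X\mid V)\le e^{-m}\qquad\text{for every }X\in\mathcal X.\tag{15}$$

Fix such a $V$ and $\Theta_0$. All further probabilities refer to the noise alone. A run from a good root $X$ has three properties.

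(i) *It reaches another good root.* Let $\beta$ be the probability that its rounded state at time $L$ is not good. With probability at least $\beta^K-\delta$, the initial runs of the experiment satisfy (8) and all their rounded endpoints fail to be good. Given this, the $K$ bundles are independent, and each is irregular with probability more than $\delta$. Thus

$$(\beta^K-\delta)\delta^K\le e^{-m}.$$

It follows that $\beta^K\le2\delta$, so $\beta\le2\exp(-N^{10})$.

(ii) *It avoids its recent past.* By (8), with probability at least $1-\delta$, any two of its frames up to time $2L$ satisfy $\|\Theta_t\Theta_{t'}^\top\|\le\epsilon/2$.

(iii) *It avoids any prescribed direction.* Fix a unit vector $u$ and a time $t\in[L,2L]$. In a regular bundle,

$$\sum_j\|\Theta_t^{(j)}u\|^2\le1+K\epsilon/2\le K\epsilon.$$

So its $K$ runs cannot all have $\|\Theta_t^{(j)}u\|>\sqrt\epsilon$. By independence,

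$$\mathbb P(\|\Theta_tu\|>N^{-5})\le\delta^{1/K}=\exp(-N^{10}).$$

We transfer these properties to the actual chain. Replacing $\Theta$ by $[\Theta]$ moves the mean of each update row by at most $\sqrt mN^4e^{-8N}/\eta$ standard deviations. It changes the covariance of that row by at most $2e^{-8N}/\eta^2$ in relative Frobenius norm. By Pinsker's inequality, the laws of the subsequent run differ by at most $e^{-5N}$ in total variation.

Condition on the past up to time $jL$, and suppose that $[\Theta_{jL}]$ is good. Apply (i) and (ii), and apply (iii) to every row visited so far. Except with probability $2e^{-5N}$, all of the following hold:

- The root $[\Theta_{(j+1)L}]$ is good.
- Frames at distinct times in $[jL,(j+2)L]$ have overlaps at most $\epsilon$.
- Frames at times in $[(j+1)L,(j+2)L]$ have overlaps at most $N^{-5}$ with all rows up to time $jL$.

As $j$ varies, the last two statements cover all pairs of times. A union bound over $j\le e^N$ completes the proof. □

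### 3.4. Return to the FastICA Iteration

Proof of Theorem 1: The map $\mathcal M_O$ is continuous at matrices of full rank and is unaffected by positive scaling. So $\mathcal A_T$ is an open condition on the field, the initial frame and any added errors. By Lemma 1 and the portmanteau theorem, it suffices to bound its probability for the limit field.

In case (c), the limit iteration is (6) with $\eta^2=\lambda^2/(6+\lambda^2)$ and $\eta'=0$. Theorem 2 applies directly.

For (a) and (b), split (4) into independent fields $V_{\rm lo}+V_{\rm hi}$, containing the degrees $r\le R$ and $r>R$. Put

$$\eta^2=\sum_{r>R}a_r,\qquad\eta'^2=\sum_{r>R}ra_r.$$

We shall choose $R\le N$ so that $\eta\ge e^{-N}$ and $\eta^2+\eta'^2\le1/100$.

Condition on $V_{\rm lo}$ and $\Theta_0$. The exact iteration is the recursion (6) for $V_{\rm lo}$, with $\xi_t=V_{\rm hi}(\Theta_t)$. In both the exact and the perturbed iteration, the frames are the same functions of $\xi=(\xi_0,\dots,\xi_{T-1})$. Let $\mathcal S$ be the set of $\xi$ for which all frames are defined and rows at different times have overlaps at most $N^{-5}$.

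For $\xi\in\mathcal S$, let $\Sigma$ be the covariance matrix of $V_{\rm hi}$ at the rows of $\Theta_0,\dots,\Theta_{T-1}$, regarded as fixed points. Let $\Sigma_0$ be its block diagonal part, with one block per row. By (5), $\Sigma_0\succeq(\eta^2/m)I$, and every off-diagonal block has norm at most $N^{-5R}/m$. Hence

$$\|\Sigma_0^{-1/2}\Sigma\,\Sigma_0^{-1/2}-I\|\le\Delta:=TkN^{-5R}/\eta^2.$$

Our choices will give $\Delta\le1/2$.

Each frame depends only on earlier values of $\xi$. Multiplying conditional densities shows that, on $\mathcal S$, the density of $\xi$ is given by the centered Gaussian formula with covariance $\Sigma$ in the exact iteration, and with covariance $\Sigma_0$ in the perturbed one. The ratio of the first to the second is at least

$$1-\Delta\big(Tkm+\xi^\top\Sigma_0^{-1}\xi\big).$$

In the perturbed iteration, $\xi^\top\Sigma_0^{-1}\xi$ has mean $Tkm$. Integrating and using Theorem 2 gives, for the exact iteration,

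$$\mathbb P(\mathcal A_T)\ge1-e^{-2N}-2T^2k^2m\,N^{-5R}/\eta^2.\tag{16}$$

For (b), fix a sufficiently large $R$, depending on $a$ and $g$. Since $g$ is not a polynomial, $\eta$ is a positive constant. The last term of (16) then tends to zero for $T=m^a$.

For (a), both nonlinearities can be written as $g(z)=\int_0^\infty\sin(\omega z)\,\nu(\omega)\,d\omega$, with

$$\nu(\omega)=1/\sinh(\pi\omega/2)\qquad\text{or}\qquad\nu(\omega)=\sqrt{2/\pi}\;\omega e^{-\omega^2/2}.$$

For odd $r$, it follows that

$$|b_r|=\frac1{\sqrt{r!}}\int_0^\infty\omega^re^{-\omega^2/2}\nu(\omega)\,d\omega.$$

In both cases $\nu$ is positive, and $\nu(\omega)\ge e^{-\omega^2}$ for large $\omega$. Restricting the integral to $[\sqrt r,\sqrt r+1]$ gives $|b_r|\ge e^{-2r}$ for large odd $r$. So $R=\lfloor N/3\rfloor$ gives $\eta\ge e^{-N}$. For $T\le e^N$, the last term of (16) is at most

$$2e^{4N}N^2m\,N^{-5R}\le e^{-2N}.$$

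This proves (a). □
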